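# The Price of a Shared Basis: A Factor-$r$ Communication Gap for Projected Federated LoRA under Bounded Curvature Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

ProLoRA compresses federated LoRA updates by random orthogonal projection (ROP), which applies one $m\times s$ basis to all $r$ rank channels. Sharing the basis leaves the mean squared compression error unchanged, but we show that it can cost a factor $r$ in communication. We consider nonconvex objectives with initial gap $\Delta$ whose Hessian is dominated by a matrix of norm at most $L$ and trace at most $\Lambda$. We take $Lsr\le\Lambda\le Lm$, exact gradients, and local steps that stay in a linear span, and we assume that $L\Delta/\epsilon^2$, the width $m$ and the initial LoRA factor are large enough. Finding an $\epsilon$-stationary point without collapsing the adapter then takes $\Theta(r\Lambda\Delta/\epsilon^2)$ transmitted scalars with ROP. No error-feedback rule or number of local steps lowers this order. Applying a random signed permutation to each row before ROP reduces the cost to $\mathcal O(\Lambda\Delta/\epsilon^2)$, which is optimal among all adaptive linear sketches of the same size.

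## 1 Introduction

Federated fine-tuning with LoRA (Hu et al., 2021) exchanges two thin matrices in every round. ProLoRA (Anonymous, 2027) shrinks them in both directions with a linear compressor, ROP, and treats the residuals with LoRA-aware error feedback (LA-EF). To save memory and time, ROP uses the same basis in every rank channel. Its convergence analysis depends on the compressor only through the retention ratio $q=s/m$, so it cannot distinguish ROP from a dense projection of the vectorized factors.

A difference appears when the total curvature is limited. Small curvature trace is a common explanation for the success of random projections in training (Yue et al., 2023; Malladi et al., 2023). With trace $\Lambda$, a dense projection needs only on the order of

$$\Gamma:=\Lambda\Delta/\epsilon^2$$

scalars in total (Flynn et al., 2024). We ask whether ROP can match this, given the best residual filter and unlimited local training. Our contributions are as follows.

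- **A lower bound for shared bases.** Protocols that broadcast through ROP and take linear-span local steps need $\Omega(\Gamma/s)$ rounds to reach a non-collapsed $\epsilon$-stationary point. The main conditions are $Lr\le\Lambda\le Lm$ and $\Gamma\lesssim m^2/(r+\log m)$. The bound holds with a free uplink and heterogeneity $\mathcal O(\epsilon)$. For $s\ge r$, it also holds with a free downlink and adaptively chosen shared uplink bases.
- **A repair.** Twisted ROP (T-ROP) adds $\mathcal O(mr)$ operations and keeps the message size. For $\Lambda\ge Lsr$, exact gradients and a large enough initial factor, it needs $\mathcal O(\Gamma/(sr))$ rounds.
- **Optimality of the repair.** Under the same conditions, no linear sketch of this size improves on T-ROP by more than a constant.
- **A consequence for oracle complexity.** For $r=1$, we obtain a randomized $\Omega(\Gamma)$ lower bound for exact values and gradient projections when $\Gamma\lesssim m^2/\log m$. This answers a question of Peng et al. (2026), whose randomized bound requires $\Gamma\le m$.

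## 2 Related Work

Huang et al. (2022), Gruntkowska et al. (2024) and Tyurin (2025) prove nonconvex lower bounds for compressed training. They use coordinate sparsification as the worst-case compressor and track which coordinates an algorithm has discovered. A dense projection touches all coordinates at once, so those arguments do not apply to ROP. Upper bounds based on smoothness matrices appear in Safaryan et al. (2021), Yue et al. (2023) and Flynn et al. (2024), and our descent argument follows the last of these. Randomizing an input before a structured sketch is a classical idea (Charikar et al., 2004; Ailon & Chazelle, 2009). The weakness of one-sided and Kronecker measurements is known in linear algebra (Amsel et al., 2025; Meyer et al., 2025).

The closest lower bounds come from zeroth-order optimization. Xia & Yuan (2026) prove that randomized algorithms need $\Omega(mL\Delta/\epsilon^2)$ exact function values in sufficiently large dimension $m$. They gate the chain of Carmon et al. (2020), so that each hidden direction must be located to a constant angle before the next becomes visible. We use the same principle. Peng et al. (2026) also allow gradient projections. They prove the same order for deterministic algorithms and leave the randomized case open. Their randomized $\Omega(\Gamma)$ bound uses a quadratic and requires $\Gamma\le m$, which in our setting corresponds to at most $1/q$ rounds.

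Our construction withstands gradient projections over much longer runs. It also withstands unlimited local steps, by refining the odd–even split of Arjevani & Shamir (2015) so that client gradients differ by only $\mathcal O(\epsilon)$. Table 1 summarizes the outcome.

**Table 1:** Worst-case cost in the regime of Corollary 1. Each message has $2sr$ scalars.

| Compressor | Rounds | Total scalars |
|---|---|---|
| ROP with the best residual rule | $\Theta(\Gamma/s)$ | $\Theta(r\Gamma)$ |
| Any adaptive linear sketch | $\Omega(\Gamma/(sr))$ | $\Omega(\Gamma)$ |
| T-ROP | $\mathcal O(\Gamma/(sr))$ | $\mathcal O(\Gamma)$ |

## 3 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The notation $j\equiv k$ means that $j$ and $k$ have the same parity.

### 3.1 Federated LoRA and ROP

There are $N\ge2$ clients with objectives $F_i(\theta)=\mathcal L_i(W_0+BA)$, where $\theta=(B,A)\in\mathbb R^{m\times r}\times\mathbb R^{r\times m}$. Their average is $F$, and training starts at $\theta^1=(0,A^1)$. ROP maps a block $G\in\mathbb R^{m\times r}$ to $UU^\top G$. Here $U\in\mathbb R^{m\times s}$ is a fresh Haar-distributed orthonormal frame generated from a common seed, and only $U^\top G$ is transmitted. The transposed $A$-block is treated in the same way with an independent frame.

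### 3.2 System Model

**Definition 1 (Protocol).** In round $t$, the server broadcasts $\theta^t=(B^t,A^t)$. Each client then evaluates $F_i$ and $\nabla F_i$ exactly at any finite number of points $(B,A)$. The server chooses $A$ freely. Each column of $B$ is a linear combination, with coefficients chosen by the server, of the columns of $B^t$ and of that client's earlier $B$-gradients from this round. Loss values and $A$-gradients are reported immediately and for free. All choices are measurable functions of a random seed and of what the server has been told.

A protocol has one of three types, each with a *width* $p$.

- **Down** ($p=s$). The server sees every gradient in full. The columns of $B^{t+1}-B^t$ lie in the range of a matrix $U^t\in\mathbb R^{m\times s}$ determined by the seed.
- **Up** ($p=s+r$). Broadcasts are unrestricted. After each round, the server chooses any $U^t\in\mathbb R^{m\times s}$ and receives $(U^t)^\top G$ for every $B$-gradient $G$ computed so far.
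- **Lin** ($p=\nu+r$). Broadcasts are unrestricted. After each round, the server chooses $\nu$ linear functionals of the list of all $B$-gradients computed so far and receives their values.

With exact gradients, ProLoRA has type Down, and it keeps this type if LA-EF is replaced by any residual rule. ProLoRA also has type Up. By induction, each $B$-residual is a known matrix plus a sum of past gradients multiplied on the right by known $r\times r$ matrices, so the server can compute every message. Type Lin covers aggregated linear compressors with linear error feedback.

### 3.3 Problem Definition

The point $(0,0)$ is stationary for every LoRA objective, so a meaningful task must exclude shrinking the adapter to zero. Let $\alpha=\|A^1\|_{\rm op}$, and fix a unit vector $v$ with $\|A^1v\|=\alpha$. We call $\theta$ an *$\epsilon$-solution*, or a non-collapsed $\epsilon$-stationary point, if

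$$\|\nabla F(\theta)\|\le\epsilon\qquad\text{and}\qquad\|Av\|\ge\alpha/2 .$$

The task is to broadcast an $\epsilon$-solution. As in the analysis of ProLoRA, regularity is imposed on a bounded convex region that is closed under zeroing either factor:

$$\mathcal K=\Big\{(B,A):\ \|B\|\le R,\ \min_{\zeta\in[0,1]}\|A-\zeta A^1\|\le R\Big\},\qquad R=\frac{\alpha}{2\sqrt r}.$$

## 4 Our Constructions

### 4.1 Technical Overview

**A shared basis repeats its measurements.** If the loss depends on the weights only through $Wv$, then the $B$-gradient has the form $g(Av)^\top$. ROP transmits $(U^\top g)(Av)^\top$, whose $sr$ entries contain only $s$ measurements of $g$. A filter acting on the rank side changes the second factor and adds no measurements.

**The loss recurs.** Our hard objective hides directions $u_1,\dots,u_K$, which are discovered alternately by two groups of clients. One group can see $u_{k+1}$ only after a broadcast has located $u_k$ to a constant angle. Until then its objective is locally independent of $u_k$, so local training cannot improve a noisy estimate of $u_k$.

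**Twisting removes the repetition.** An independent orthogonal map on each row spreads a rank-one gradient over all rank channels. The channels then carry different information, although they still share one basis.

### 4.2 Details of T-ROP

From the common seed, draw independent uniform $r\times r$ signed permutation matrices $O_1,\dots,O_m$. Let $\mathcal T$ replace the $i$-th row $g_i\in\mathbb R^r$ of a block by $O_ig_i$. T-ROP transmits $U^\top\mathcal T(G)$ and reconstructs

$$\mathcal C(G)=\mathcal T^{-1}\big(UU^\top\mathcal T(G)\big).$$

The two blocks use independent randomness. Like ROP, this map is an orthogonal projector, so compressed messages can be averaged and broadcast directly.

**Proposition 1.** *Let $\mathbf L\succeq0$ act on the parameter space, with $\|\mathbf L\|_{\rm op}\le L$ and $\operatorname{tr}\mathbf L\le\Lambda$. For a fixed pair of blocks $G$, put $\widehat G=\mathcal C(G)/q$. Then $\mathbb E\widehat G=G$ and $\mathbb E\langle\widehat G,\mathbf L\widehat G\rangle\le\bar L\|G\|^2$, where*

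$$\bar L=L+\frac{2\Lambda}{s}\ \text{ for ROP},\qquad \bar L=3L+\frac{2\Lambda}{sr}\ \text{ for T-ROP}. \tag{1}$$

**Algorithm 1 (Projected descent with ROP or T-ROP).** In round $t$:

1. All parties generate a fresh compressor $\mathcal C^t$.
2. Client $i$ averages $E$ independent stochastic gradients at $\theta^t$ into $G_i^t$ and uploads its projection.
3. The server broadcasts the average of the projections.
4. All parties set $\theta^{t+1}=\theta^t-\frac{\eta}{q}\,\mathcal C^t\big(\frac1N\sum_iG_i^t\big)$.

### 4.3 Details of the Hard Objective

Fix a smooth function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\phi'>0$ on $(0,1)$. Put $\psi(z)=\phi((z-2)/4)$. Fix a smooth $\gamma\ge0$ that vanishes outside $(-2,4)$, with $\gamma'\ge0$ on $(-\infty,3]$ and $\gamma'\ge12$ on $[-1,3]$.

Let $u_1,\dots,u_K\in\mathbb R^D$ be orthonormal. For $x\in\mathbb R^D$, write $x_k=\langle u_k,x\rangle$ and set $x_0=6$. Let $\rho_k$ be the distance from $x$ to $\operatorname{span}(u_1,\dots,u_{k-1})$. With all sums restricted to indices in $\{1,\dots,K\}$, define three switches:

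$$S_k=\phi\Big(\sum_{j\ge k,\ j\equiv k}\phi(x_j-1)\Big),\qquad Z_k=1-\phi\Big(\sum_{j<k}\phi(5-x_j)\Big),\qquad J_k=\phi(\rho_k-\varrho).$$

Thus $S_k$ detects an active coordinate among $x_k,x_{k+2},\dots$, the switch $Z_k$ checks that all earlier coordinates are finished, and $J_k$ detects a large remainder. The *links* and *gates* are

$$w_k=\psi(x_{k-1})\psi(x_k),\qquad g_k=Z_k\,\gamma(x_k)\,\big[1-(1-S_k)J_k\big].$$

Client group $b\in\{0,1\}$ receives the function

$$h_b=\tfrac12\|x\|^2-\chi\,c_b,\qquad c_b=\sum_{k\equiv b}(g_k+Mw_k)+M\sum_{k\not\equiv b}w_kS_{k+1}, \tag{2}$$

where $\chi=1-\phi(\|x\|/R_1-1)$ and $R_1=C_1\sqrt K$. Let $h=\pi_0h_0+\pi_1h_1$, with $\pi_0+\pi_1=1$ and $\pi_0,\pi_1\ge1/3$.

**Proposition 2.** *There are absolute constants $M>0$, $\varrho\ge2$ and $C_1,\ell\ge1$ for which the following hold.*

1. *Everywhere, $\|\nabla^2h_b\|_{\rm op}\le\ell$ and $\|\nabla h_0-\nabla h_1\|\le\ell$. Moreover, $h(0)-\inf h\le\ell K$, and $\nabla h_b(0)$ is a multiple of $u_1$ of norm at most $\ell$.*
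2. *If $\|x\|\ge R_1$ or $x_K<5$, then $\|\nabla h(x)\|\ge1$.*

Let $h_b^{[k]}$ be given by the same formulas with all sums restricted to $\{1,\dots,k\}$ and with $R_1$ unchanged.

**Proposition 3.** *Let $1\le k<K$. Suppose that $\|x\|>2R_1$, or that $x_j<1$ for all $j>k$.*

1. *If $b\equiv k$, then $h_b=h_b^{[k]}$ near $x$.*
2. *If $b\not\equiv k$ and $|x_k|\le\rho_k/\varrho$, then $h_b=h_b^{[k-1]}$ near $x$.*

## 5 Theoretical Analysis

Let $F_\star=\inf_{\mathcal K}F$. We use the following assumptions.

**Assumption 1 (Curvature and gap).** *Each $F_i$ is twice continuously differentiable, and $F(\theta^1)-F_\star\le\Delta$. There is a fixed $\mathbf L\succeq0$, unknown to the protocol, with $\|\mathbf L\|_{\rm op}\le L$ and $\operatorname{tr}\mathbf L\le\Lambda$, such that $-\mathbf L\preceq\nabla^2F_i\preceq\mathbf L$ on $\mathcal K$ for all $i$.*

**Assumption 2 (Noise).** *Stochastic gradients are unbiased, independent given the query points, and have variance at most $\sigma^2$.*

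**Assumption 3 (Heterogeneity).** *$\|\nabla F_i-\nabla F\|\le\delta$ on $\mathcal K$ for all $i$.*

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$L\Delta\ge C\epsilon^2,\qquad L\alpha\ge C\epsilon,\qquad Lr\le\Lambda\le Lm,\qquad \Gamma\le\frac{m^2}{C(r+\log m)}. \tag{3}$$

*For every protocol of width $p$ in Definition 1, there is a federated LoRA problem satisfying Assumptions 1–3, with $\sigma=0$ and $\delta=C\epsilon$, on which with probability at least $7/8$*

$$\|\nabla F(\theta^t)\|\ge3\epsilon\,\frac{\|A^tv\|}{\alpha}\qquad\text{for all }t\le\frac{c\,\Gamma}{p}. \tag{4}$$

*In particular, none of these broadcasts is an $\epsilon$-solution.*

The proof is in Appendix C.2. Neither local nor global iterates are required to stay in $\mathcal K$. At $\Lambda=Lm$, the theorem forces $\Omega(L\Delta/(q\epsilon^2))$ rounds for ROP, which cancels its entire per-round saving.

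**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold, and take $\bar L$ from Eq. (1).*

1. *Suppose that the iterates stay in $\mathcal K$ almost surely, as the analysis of ProLoRA also assumes. With $\eta=\min\{1/\bar L,\sqrt{2\Delta NE/(\bar L\sigma^2T)}\}$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{2\bar L\Delta}{T}+\sqrt{\frac{8\bar L\Delta\sigma^2}{NET}}.$$
2. *Suppose instead that $\sigma=0$, $L\Delta\ge\epsilon^2$ and $R\ge136\,\Delta\sqrt{L\Delta}/(q\epsilon^2)$. Take $\eta=1/\bar L$ and $T=\lceil16\bar L\Delta/\epsilon^2\rceil$. With probability at least $7/8$, one of $\theta^1,\dots,\theta^{T+1}$ is an $\epsilon$-solution.*

The proof is in Appendix C.3. Algorithm 1 has types Up and Down when it uses ROP, and type Lin with $\nu=sr$ when it uses T-ROP. The two theorems therefore match.

**Corollary 1 (The gap is $\Theta(r)$).** *Assume Eq. (3), the conditions of Theorem 2(2), $\delta\ge C\epsilon$ and $\Lambda\ge Lsr$. The optimal worst-case number of rounds for success probability $7/8$ is:*

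- *$\Theta(\Gamma/s)$ for type Down, and also for type Up if $s\ge r$;*
- *$\Theta(\Gamma/(sr))$ for type Lin with $sr\le\nu\le2sr$, attained by T-ROP.*

The range $Lsr\le\Lambda\le Lm$ is nonempty exactly when $q\le1/r$. ProLoRA's default choices, $q=1/16$ and $r\in\{8,16\}$, satisfy this inequality.

**Corollary 2 (Gradient projections).** *Let $L\Delta\ge C\epsilon^2$, $L\le\Lambda\le Lm$ and $\Gamma\le m^2/(C\log(em))$. Consider smooth $f:\mathbb R^m\to\mathbb R$ with $f(0)-\inf f\le\Delta$ and $-\mathbf L\preceq\nabla^2f\preceq\mathbf L$ everywhere, for some $\mathbf L$ of norm at most $L$ and trace at most $\Lambda$. A query $(y,V)$ returns $(f(y),V^\top\nabla f(y))$ at cost $1+\operatorname{rank}V$. Every randomized algorithm that finds an $\epsilon$-stationary point of each such $f$ with probability at least $2/3$ has worst-case cost $\Omega(\Gamma)$.*

The proof is in Appendix C.4. The case $\Lambda=Lm$ is the randomized bound left open by Peng et al. (2026).

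## 6 Conclusion

In the regime of Corollary 1, sharing a basis across rank channels costs a factor $\Theta(r)$ that no residual filter recovers. Row-wise signed permutations recover it, and linear compression can gain nothing further in order.

These are worst-case results with large, unoptimized constants, and we report no experiments. The lower bound does not cover coordinatewise local optimizers such as Adam, or control variates carried into the local steps. The upper bound discards residuals, and we have not analyzed T-ROP together with LA-EF. The optimal rate of general linear sketches for $\Lambda>Lm$ is also not determined here.

## References

N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 2009.

N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290, 2025.

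Anonymous. ProLoRA: Bidirectional communication-efficient federated fine-tuning with LoRA-aware error feedback. Under review at ICLR, 2027.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 2004.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

T. Flynn, P. Johnstone, and S. Yoo. Problem-dependent convergence bounds for randomized linear gradient compression. arXiv:2411.12898, 2024.

K. Gruntkowska, A. Tyurin, and P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. *NeurIPS*, 2024.

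E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.

X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

R. Meyer, W. Swartworth, and D. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029, 2025.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

M. Safaryan, F. Hanzely, and P. Richtárik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. *NeurIPS*, 2021.

A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

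Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, and S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

# Appendix

## A Preliminaries

The following standard fact limits what adaptive linear measurements can reveal.

**Lemma 1 (Adaptive probes).** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $0<\kappa<1$. An observer adaptively chooses at most $j$ probes $y$, where $1\le j\le\kappa d/8$, and learns $\langle u,y\rangle$ for each. If $P$ projects onto the span of the probes, then $\Pr(\|Pu\|^2\ge\kappa)\le e^{-\kappa d/4}$.*

*Proof.* By Gram–Schmidt and padding, we may assume that there are exactly $j$ orthonormal probes. Given the answers so far, the component of $u$ orthogonal to the probes is uniform on a sphere in their orthogonal complement. By induction, the answers have the same joint law as the first $j$ coordinates of $u$.

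For $j<d$ and $\beta>1$, the squared norm of those coordinates is at least $\beta j/d$ with probability at most $\exp(\frac j2(1-\beta+\log\beta))$ (Dasgupta & Gupta, 2003, Lemma 2.2). Take $\beta=\kappa d/j\ge8$ and use $1+\log\beta\le\beta/2$. ∎

## B Proof of Propositions

### B.1 Proof of Proposition 1

Let $Q$ be a symmetric $m\times m$ matrix, and let $z_1,\dots,z_m$ be a Haar orthonormal basis whose first $s$ vectors form $U$. The variables $z_j^\top Qz_j$ have mean $\operatorname{tr}Q/m$ and second moment

$$\frac{2\|Q\|^2+(\operatorname{tr}Q)^2}{m(m+2)}.$$

Their variances are therefore at most $2\|Q\|^2/m^2$. They are exchangeable and have a constant sum, so their pairwise covariances are nonpositive. Hence

$$\mathbb E\big[q^{-1}\operatorname{tr}(UU^\top Q)\big]=\operatorname{tr}Q,\qquad \operatorname{Var}\big[q^{-1}\operatorname{tr}(UU^\top Q)\big]\le\frac2s\|Q\|^2. \tag{5}$$

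Passing to the symmetric part extends Eq. (5) to every $Q$.

First consider one block and a test matrix $X$. Then $\langle X,\widehat G\rangle=q^{-1}\operatorname{tr}(UU^\top Q)$ with $Q=\mathcal T(G)\mathcal T(X)^\top$, where $\mathcal T$ is the identity for ROP. The conditional mean given $\mathcal T$ is $\operatorname{tr}Q=\langle X,G\rangle$, which proves unbiasedness.

For ROP, $\|Q\|\le\|G\|\|X\|$. For T-ROP, write $g_i,x_i$ for the rows of $G,X$, so that $Q_{ij}=\langle O_ig_i,O_jx_j\rangle$. Since $\mathbb E[O_iyy^\top O_i^\top]=\|y\|^2I_r/r$, we have $\mathbb EQ_{ij}^2=\|g_i\|^2\|x_j\|^2/r$ for $i\ne j$. Also $Q_{ii}=\langle X,G^{(i)}\rangle$, where $G^{(i)}$ keeps only row $i$ of $G$.

The two blocks are independent, so their variances add. For pairs of blocks, T-ROP thus satisfies

$$\mathbb E\langle X,\widehat G\rangle^2\le\langle X,G\rangle^2+\frac2s\sum_i\langle X,G^{(i)}\rangle^2+\frac{2}{sr}\|X\|^2\|G\|^2,$$

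where $i$ runs over the rows of both blocks. For ROP, the last two terms are replaced by $\frac2s\|X\|^2\|G\|^2$. Sum over an orthonormal eigenbasis of $\mathbf L$, weighted by the eigenvalues. Since $\sum_i\|G^{(i)}\|^2=\|G\|^2$, this gives Eq. (1). ∎

### B.2 Proof of Proposition 2

Call a function *tame* if its value, its gradient norm and the operator norm of its Hessian are bounded independently of $K$, $D$, the index and $\varrho\ge2$. A product of a fixed number of tame functions is tame.

**Switches.** Let $\Sigma$ be the inner sum in $S_k$ or $Z_k$. The derivatives of $\phi(\Sigma)$ vanish where $\Sigma\ge1$. Since $\phi\ge0$, Taylor's theorem gives $(\phi')^2\le2\|\phi''\|_\infty\phi$. Orthonormality then gives

$$\|\nabla\Sigma\|^2\le2\|\phi''\|_\infty\Sigma,\qquad\|\nabla^2\Sigma\|_{\rm op}\le\|\phi''\|_\infty.$$

So $S_k$ and $Z_k$ are tame. The switch $J_k$ varies only where $\rho_k\ge2$, and there $\|\nabla\rho_k\|=1$ and $\|\nabla^2\rho_k\|_{\rm op}\le1/2$. So $J_k$ is tame too.

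**Disjoint supports.** Write

$$c_b=M\sum_kw_k+d_b,\qquad d_b=\sum_{k\equiv b}g_k-M\sum_{k\not\equiv b}w_k(1-S_{k+1}).$$

If $g_k\ne0$, then $x_k<4$ and $x_j>4$ for all $j<k$. Hence at most one gate is nonzero at any point. If $k<l$, $k\equiv l$ and $w_l\ne0$, then $x_{l-1}>2$, which forces $S_{k+1}=1$. Hence at most one term of the second sum in $d_b$ is nonzero.

On a dense open set, each of these sums locally equals one of its terms or zero. By continuity, the sums inherit the derivative bounds of their terms. Let $G_0$ be the resulting bound on the gradient of any sum of gates with weights in $[0,1]$. Set

$$M=\frac{3(6+G_0)}{\psi(5)\min_{[3,5]}\psi'}.$$

Then $d_b$ is tame. Let $G_1$ bound $\|\nabla d_b\|$, and set $\varrho=G_1+2$.

**Part 1.** The sum $\sum_kw_k$ has bounded partial derivatives in $x_1,\dots,x_K$ and a tridiagonal Hessian with bounded entries. Therefore

$$0\le c_b=\mathcal O(K),\qquad\|\nabla c_b\|=\mathcal O(\sqrt K),\qquad\|\nabla^2c_b\|_{\rm op}=\mathcal O(1).$$

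Uniformly in $C_1\ge1$, we have $\|\nabla\chi\|=\mathcal O(K^{-1/2})$ and $\|\nabla^2\chi\|_{\rm op}=\mathcal O(K^{-1})$. Thus $\chi c_b$ has a bounded Hessian, and $\|\nabla(\chi c_b)\|\le C_2\sqrt K$ with $C_2$ independent of $C_1$. Set $C_1=C_2+1$.

The gap bound follows from $0\le c_b=\mathcal O(K)$. The difference $h_0-h_1=\chi(d_1-d_0)$ is tame. Near the origin, $c_1=\gamma(x_1)$ and $c_0=0$. Part 1 follows for a large enough $\ell$.

**Part 2.** If $\|x\|\ge R_1$, then $\|\nabla h\|\ge R_1-C_2\sqrt K\ge1$. Otherwise $\chi=1$ near $x$. Let $k$ be the first index with $x_k<5$, and let $\partial_k$ denote the derivative along $u_k$. Every link term in Eq. (2) is nondecreasing in each coordinate $x_j$.

If $3\le x_k<5$, the $k$-th link gives

$$\partial_kh\le5+G_0-\tfrac M3\,\psi(5)\,\psi'(x_k)\le-1.$$

Now suppose that $x_k<3$. Every gate other than $g_k$ vanishes near $x$. The switch $Z_k$ attains its maximum $1$ at $x$, so $\nabla Z_k=0$. There are two cases.

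*Case $(1-S_k)J_k=0$ at $x$.* This nonnegative product has zero gradient at $x$, so $\partial_kh\le x_k-\gamma'(x_k)/3$. The right side is at most $-1$, both when $x_k\le-1$ and when $-1<x_k<3$.

*Case $(1-S_k)J_k>0$ at $x$.* Then $\rho_k>\varrho$, and $x_k,x_{k+2},\dots$ are all less than $2$. So every $w_j$ with $j\ge k$ vanishes near $x$, and the remaining $w_j$ depend only on $x_1,\dots,x_{k-1}$. Let $P$ project onto $\operatorname{span}(u_1,\dots,u_{k-1})^\perp$. Then

$$\|P\nabla h\|=\|Px-P\nabla(\pi_0d_0+\pi_1d_1)\|\ge\varrho-G_1\ge1.\qquad∎$$

### B.3 Proof of Proposition 3

If $\|x\|>2R_1$, all the functions equal $\frac12\|x\|^2$ near $x$. Otherwise $x_j<1$ for all $j>k$, and the following terms vanish near $x$:

- the links $w_j$ with $j>k$;
- the summands $\phi(x_j-1)$ with $j>k$, and hence $S_{k+1}$;
- the gates $g_j$ with $j\ge k+2$, because $x_{k+1}<4$ forces $Z_j=0$.

If $b\equiv k$, the gate $g_{k+1}$ does not occur in $c_b$. This proves part 1.

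Let $b\not\equiv k$. The link $w_k$ occurs only in $w_kS_{k+1}$, which vanishes. Near $x$, we also have $g_{k+1}=Z_{k+1}\gamma(x_{k+1})(1-J_{k+1})$. If $x_k<4$, then $Z_{k+1}=0$ near $x$. If $x_k\ge4$, the hypothesis gives

$$\rho_{k+1}^2=\rho_k^2-x_k^2\ge16(\varrho^2-1)>(\varrho+1)^2,$$

so $J_{k+1}=1$ near $x$. In both cases $g_{k+1}$ vanishes near $x$.

Only terms of index at most $k-1$ remain. Every switch $S_j$ in $c_b$ has $j\equiv b$, so none contains a summand of index $k$. This proves part 2. ∎

## C Proof of Complexity Results

### C.1 Lemmas and Their Proofs

Assume Eq. (3), put $\ell_1=288\ell^2$, and set

$$D=\min\Big\{m,\Big\lfloor\frac{\Gamma}{2\ell_1}\Big\rfloor\Big\},\quad K=\Big\lfloor\frac{\Gamma}{\ell_1D}\Big\rfloor,\quad L'=\frac{\Lambda}{4D},\quad\lambda=\frac{24\ell\epsilon}{L'},\quad\mu=3\epsilon\lambda.$$

For any prescribed absolute constant $C_0$, a large enough $C$ gives

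$$K\ge2,\qquad\frac{\Gamma}{2\ell_1}\le KD\le\frac{\Gamma}{\ell_1},\qquad L'\le\frac L4,\qquad D\ge C_0K(r+\log D). \tag{6}$$

The first two claims follow from the definitions. If $D=m$, the last two follow from $\Lambda\le Lm$ and $K\le\Gamma/m\le m/(C(r+\log m))$. If $D<m$, they follow from $K\le4$ and

$$D\ge\frac{\Gamma}{4\ell_1}\ge\frac{C\Lambda}{4\ell_1L}\ge\frac{Cr}{4\ell_1}.$$

Split the clients into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and let $\pi_0,\pi_1\ge1/3$ be their proportions. Let $\Pi\in\mathbb R^{D\times m}$ keep the first $D$ coordinates. A client $i$ in group $b$ has the objective

$$F_i(B,A)=\mu\,h_b(x),\qquad x=\frac{\Pi BAv}{\alpha\lambda}. \tag{7}$$

This is a smooth function of $W_0+BA$, and

$$\nabla_BF_i=\frac{3\epsilon}{\alpha}\,\Pi^\top\nabla h_b(x)(Av)^\top,\qquad\nabla_AF_i=\frac{3\epsilon}{\alpha}\,(\Pi B)^\top\nabla h_b(x)\,v^\top. \tag{8}$$

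**Lemma 2 (Admissibility).** *For every orthonormal frame $u_1,\dots,u_K$, problem (7) with exact gradients satisfies Assumptions 1–3 with $\delta=6\ell\epsilon$.*

*Proof.* The gap is at most $\mu\ell K=\ell_1\epsilon^2KD/\Lambda\le\Delta$. On $\mathcal K$, we have $\|B\|\le R\le\alpha/2$ and $Av=\zeta\alpha a+e$, where $a=A^1v/\alpha$, $\zeta\in[0,1]$ and $\|e\|\le R$. Eq. (8) and Proposition 2 give

$$\|\nabla F_i-\nabla F\|\le\frac{3\epsilon\ell}{\alpha}\sqrt{\|Av\|^2+\|B\|^2}\le6\ell\epsilon.$$

The second derivative of $F_i$ in a direction $(X,Y)$ equals

$$\mu\,\nabla^2h_b(x)[\dot x,\dot x]+\frac{6\epsilon}{\alpha}\langle\nabla h_b(x)-\nabla h_b(0),\Pi XYv\rangle+\frac{6\epsilon}{\alpha}\langle\nabla h_b(0),\Pi XYv\rangle,$$

where $\dot x=\Pi(XAv+BYv)/(\alpha\lambda)$. We have $\mu\ell/\lambda^2=L'/8$, $R^2/\alpha^2=1/(4r)$ and $\|x\|\le2R/\lambda$. The absolute values of the three terms are therefore at most

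$$\frac{3L'}8\Big(\|\Pi Xa\|^2+\frac{\|\Pi X\|^2+\|Yv\|^2}{4r}\Big),\qquad\frac{L'}{4\sqrt r}\|\Pi X\|\|Yv\|,\qquad\frac{6\epsilon\ell}{\alpha}\|u_1^\top\Pi X\|\|Yv\|.$$

For $C\ge12\ell$, their sum is at most the fixed quadratic form

$$\frac{L'}2\Big(\|\Pi Xa\|^2+\frac{\|\Pi X\|^2}{r}+\|Yv\|^2\Big)+\frac L4\Big(\|u_1^\top\Pi X\|^2+\|Yv\|^2\Big).$$

Let $\mathbf L$ be its matrix. Then $\|\mathbf L\|_{\rm op}\le L'+L/4\le L$. Since $r\le D$ and $Lr\le\Lambda$,

$$\operatorname{tr}\mathbf L=\frac{L'}2(2D+r)+\frac{Lr}2\le\frac{3\Lambda}8+\frac\Lambda2\le\Lambda.\qquad∎$$

**Lemma 3 (One direction per stage).** *Let $u_1,\dots,u_K$ be a Haar frame independent of the seed, and put $\tau=1+\lfloor D/(32\varrho^2p)\rfloor$. For any protocol of width $p$, with probability at least $7/8$, every broadcast with $t\le(K-1)\tau$ satisfies $\|\nabla h(x(\theta^t))\|\ge1$.*

*Proof.* Condition on the seed. Divide the first $(K-1)\tau$ rounds into stages $k=1,\dots,K-1$ of $\tau$ rounds each.

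**A virtual run.** In stage $k$, let the group $b\equiv k$ answer using $h_b^{[k]}$, and let the other group answer using $h_b^{[k-1]}$. Call them the *leading* and *trailing* groups. Through stage $k$, this run depends only on $u_1,\dots,u_k$.

The function $h_b^{[k]}$ is a fixed smooth function of $(\|x\|^2,x_1,\dots,x_k)$. The square roots in $J_j$ and $\chi$ cause no difficulty, because these switches are constant where the radicands are small. Consequently,

$$\nabla h_b^{[k]}(x)=\omega_0x+\sum_{j\le k}\omega_ju_j, \tag{9}$$

with coefficients determined by $(\|x\|^2,x_1,\dots,x_k)$.

For a round $t$ in stage $k$, let $V_t$ be the span of $u_1,\dots,u_{k-1}$ and the columns of $\Pi B^t$. Induction over local queries, using Eqs. (8) and (9), shows that the columns of $\Pi B$ lie in $V_t$ for trailing clients and in $V_t+\mathbb Ru_k$ for leading clients. The same inclusions hold for their query points $x$.

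Write $P_V$ for the projector onto $V$. We will show that, with probability at least $7/8$, every round $t$ of every stage $k$ satisfies

$$\|P_{V_t}u_k\|<\frac1\varrho,\qquad\|P_{V_t+\mathbb Ru_k}\,u_j\|<\frac1{2R_1}\quad\text{for all }j>k. \tag{10}$$

**The current direction.** Condition on $u_1,\dots,u_{k-1}$. This fixes all earlier stages and the first broadcast of stage $k$. The vector $u_k$ is uniform on the unit sphere of a space of dimension at least $D/2$. We construct an observer that uses at most $r+(\tau-1)p$ probes of $u_k$, whose span contains the columns of $\Pi B^t$ for every round of the stage.

For type Down, let $t_0$ be the first round of the stage. The columns of $\Pi B^{t_0}$ and of $\Pi U^{t_0},\dots,\Pi U^{t_0+\tau-2}$ are fixed by the conditioning and serve as the probes.

For types Up and Lin, the observer simulates the virtual run. At the start of round $t$, it probes the $r$ columns of $\Pi B^t$. It then knows $\langle u_k,y\rangle$ for every $y\in V_t$. Call a vector *explicit* if it equals $y+\omega u_k$ for some known $y\in V_t$ and known $\omega\in\mathbb R$. Inner products of explicit vectors are known.

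If the columns of $\Pi B$ at a query are explicit, then so is $x$, and by Eq. (9) so is the gradient of the truncated function. The observer can thus compute the loss value and the $A$-gradient in Eq. (8). It therefore knows the server's next choices, and the next query is explicit as well.

It follows that every $B$-gradient computed so far has the form $\Pi^\top(y+\omega u_k)z^\top$ with known $y,\omega,z$. Gradients from earlier stages have $\omega=0$. For type Up, probing the $s$ columns of $\Pi U^t$ determines all messages. For type Lin, each functional equals a known number plus $\langle u_k,y'\rangle$ for a known $y'$, so $\nu$ probes suffice. The observer can then compute $\theta^{t+1}$. Each of the first $\tau-1$ rounds uses $p$ probes, and the last round needs only its initial $r$.

Projecting the probes away from $u_1,\dots,u_{k-1}$ does not change their answers. For large $C_0$, Eq. (6) gives $r+(\tau-1)p\le D/(16\varrho^2)$. By Lemma 1 with $\kappa=\varrho^{-2}$, the first bound in Eq. (10) fails somewhere in stage $k$ with probability at most $\exp(-D/(8\varrho^2))$.

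**Future directions.** Fix $t$ and $j>k$, and condition on $u_1,\dots,u_k$. The space $V_t+\mathbb Ru_k$ is now fixed and has at most $r$ dimensions beyond $\operatorname{span}(u_1,\dots,u_k)$. For large $C_0$, Eq. (6) gives $r\le D/(64R_1^2)$. By Lemma 1 with $\kappa=1/(4R_1^2)$, the second bound fails with probability at most $\exp(-D/(32C_1^2K))$.

Since $K,\tau\le D$, there are at most $2D^3$ failure events. For large $C_0$, each has probability at most $D^{-3}/16$. Thus Eq. (10) holds throughout with probability at least $7/8$.

**Coupling with the real run.** Assume Eq. (10). Every virtual query in stage $k$ satisfies either $\|x\|>2R_1$ or $|x_j|<1$ for all $j>k$. For a trailing query, the component of $x$ orthogonal to $u_1,\dots,u_{k-1}$ lies in $V_t$ and has norm $\rho_k$. Hence $|x_k|\le\rho_k/\varrho$.

By Proposition 3, every virtual answer equals the true answer. Induction over queries shows that the two runs coincide. Finally, $x(\theta^t)\in V_t$, so either $\|x(\theta^t)\|>2R_1$ or $x_K(\theta^t)<1$. Proposition 2 completes the proof. ∎

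### C.2 Proof of Theorem 1

Averaging in Lemma 3 gives a fixed frame for which its conclusion holds with probability at least $7/8$ over the seed. Lemma 2 shows that the corresponding problem is admissible. On that event, Eq. (8) gives

$$\|\nabla F(\theta^t)\|\ge\|\nabla_BF(\theta^t)\|=\frac{3\epsilon}{\alpha}\,\|\nabla h(x(\theta^t))\|\,\|A^tv\|\ge3\epsilon\,\frac{\|A^tv\|}{\alpha}$$

for all $t\le(K-1)\tau$. By Eq. (6),

$$(K-1)\tau\ge\frac K2\cdot\frac{D}{32\varrho^2p}\ge\frac{\Gamma}{128\,\ell_1\varrho^2p}.$$

This proves Eq. (4) with $c=1/(128\,\ell_1\varrho^2)$. ∎

### C.3 Proof of Theorem 2

Let $\mathbb E_t$ condition on the history before round $t$. If the step stays in $\mathcal K$ almost surely and $\eta\le1/\bar L$, then Assumption 1 and Proposition 1 give

$$\mathbb E_tF(\theta^{t+1})\le F(\theta^t)-\frac\eta2\|\nabla F(\theta^t)\|^2+\frac{\eta^2\bar L\sigma^2}{2NE}. \tag{11}$$

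Summing Eq. (11) bounds the average expected squared gradient norm by $2\Delta/(\eta T)+\eta\bar L\sigma^2/(NE)$. Substituting $\eta$ proves part 1.

For part 2, let $t_*$ be the first time at which $\|\nabla F(\theta^t)\|\le\epsilon$, or $F(\theta^t)-F_\star\ge8\Delta$, or $t=T+1$. We first show by induction that $\|\theta^t-\theta^1\|\le R/2$ for all $t\le t_*$.

The ball of radius $R$ about $\theta^1$ lies in $\mathcal K$, and $z:=4\sqrt{\Delta/L}\le R/2$. If $t<t_*$ and $\|\theta^t-\theta^1\|\le R/2$, then a step of length $z$ against the gradient stays in $\mathcal K$. Hence

$$z\|\nabla F(\theta^t)\|\le8\Delta+\frac{Lz^2}{2},\qquad\text{so}\qquad\|\nabla F(\theta^t)\|\le4\sqrt{L\Delta}.$$

Since $\mathcal C^t$ is an orthogonal projector, the actual step has length at most $4\eta\sqrt{L\Delta}/q$. As $\eta T\le17\Delta/\epsilon^2$, the total length of at most $T$ such steps is at most $68\Delta\sqrt{L\Delta}/(q\epsilon^2)\le R/2$. This completes the induction, and it also gives $\|A^{t_*}v\|\ge\alpha/2$.

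Eq. (11) therefore applies before $t_*$. Summing it shows that the nonnegative variable

$$Y=F(\theta^{t_*})-F_\star+\frac{\eta\epsilon^2}{2}(t_*-1)$$

has expectation at most $\Delta$. If $\|\nabla F(\theta^{t_*})\|>\epsilon$, one of the other two stopping conditions holds, and either one gives $Y\ge8\Delta$. By Markov's inequality, this has probability at most $1/8$. ∎

### C.4 Proof of Corollary 2

Take $r=1$, $N=2$ and any $A^1$ with $\alpha\ge C\epsilon/L$, so that Eq. (3) holds. For problem (7), put

$$f(y)=F(y,A^1)=\mu\,h(\pm\Pi y/\lambda),$$

where the sign is that of the scalar $A^1v$. Its global gap is at most $\Delta$. Everywhere, $\pm\nabla^2f\preceq\frac{L'}8\Pi^\top\Pi$, and this matrix has norm at most $L$ and trace at most $\Lambda$.

A query $(y,V)$ can be simulated by $\max\{1,\operatorname{rank}V\}$ rounds of type Lin with $\nu=1$, each broadcasting $(y,A^1)$. An algorithm of cost at most $Q$ thus yields a protocol of width $2$ that broadcasts the algorithm's output by round $Q+2$. If the output is $\epsilon$-stationary for $f$, then $\|\nabla_BF\|\le\epsilon$ at that broadcast.

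The proof of Theorem 1 gives an instance on which, with probability at least $7/8$, every broadcast of this protocol up to round $c\Gamma/2$ has $\|\nabla_BF\|\ge3\epsilon$. Hence $Q+2>c\Gamma/2$. Since $\Gamma\ge C$ and we may take $C\ge8/c$, we obtain $Q\ge c\Gamma/4$. ∎
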